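# Structural Properties of Delay-Sensitive Energy Harvesting Scheduling: A Counterexample and a Short Proof for Monotone Optimal Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharma, Mastronarde, and Chakareski studied an energy harvesting sensor that sends queued packets over a Markov fading channel. They stated that its optimal value function is monotone, has increasing differences in the backlog (for an infinite buffer) and in the battery level, and is submodular in the two together. This theorem cannot be proved at full strength, because it is false. Monotonicity always holds, but the other three properties fail in a single instance with an infinite buffer, unit transmission energy, and a battery of size three. We then prove all three properties by one short argument under additional hypotheses: unit transmission energy, an infinite buffer or a sufficiently large overflow penalty, and an optimal policy that is monotone in a weak sense. Given the first two hypotheses, the third is automatic for static and on/off channels. With an infinite buffer, it is also automatic for any channel if the battery has size at most two.

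## I. Introduction

A sensor powered by harvested energy must decide in each time slot whether to transmit or to save its energy for a better channel. When delay matters, this decision depends on both the packet backlog and the battery level. Convexity and submodularity of the optimal cost in these two variables are useful for approximating and learning that cost.

One line of work asserts these properties for the delay-sensitive energy harvesting scheduling (DSEHS) problem. They form the main result of Sharma, Mastronarde, and Chakareski [1]. The two convexity statements motivate the learning algorithm in [2], and the same properties are announced in [3]. Our results concern the model of [1].

A second line of work shows that such structure is delicate. Sayedana and Mahajan [4], the closest earlier work, study a related transmitter that can send several packets without error at a convex energy cost. They prove that its value function is monotone and give numerical examples in which its optimal policy is not. Those examples do not address the claims of [1]. Hajek [5] establishes switching-curve policies for two interacting queues, and exhibits nonconvex value functions in nearby models.

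This paper examines which claims of [1] can be proved. It makes three contributions.

- We give a counterexample, checkable by hand, to each of Propositions 1, 2, and 3 of [1].
- We prove the monotonicity claims of [1] with no additional assumption.
- We prove the three remaining properties under unit transmission energy, an infinite buffer or large overflow penalty, and a weakly monotone optimal policy. This is a restricted version of the theorem in [1]. The proof treats all three properties as one inequality and needs no stochastic dominance lemmas.

The proof uses a standard device from queueing control: the optimal actions at two states are handed to two states between them (see [5], [6]). Here we apply it to parallelograms of arbitrary size and show that the largest violation of the inequality contracts.

Sections II and III describe the model and its Bellman equations. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The Appendix proves the lemmas.

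## II. Wireless Sensor Model

We use the model of [1]. The state consists of a backlog $b\in\{0,\dots,N_b\}$, a battery level $e\in\{0,\dots,N_e\}$, and a channel state $h$. Here $1\le N_b\le\infty$ and $N_e<\infty$. Write $x=(b,e)$, let $\mathcal X$ be the set of these pairs, and put
$$[x]=(\min(b,N_b),\min(e,N_e)).$$

**Channel.** The channel is an observed finite Markov chain. A transmission in state $h$ succeeds with probability $p(h)$. In [1], the states are labeled so that $p$ is strictly increasing. Our positive results do not need this.

**Energy.** The sensor either idles ($a=0$) or attempts to send one packet ($a=1$). An attempt uses $e_{TX}$ energy packets, where $e_{TX}$ is a positive integer. The feasible set $\mathcal A(x)$ is $\{0,1\}$ if $b\ge1$ and $e\ge e_{TX}$, and $\{0\}$ otherwise.

**Arrivals.** At the end of each slot, $l$ data packets and $e_H$ energy packets arrive. The two arrival sequences are bounded, i.i.d., and independent of each other and of the channel. With $f\sim\text{Bernoulli}(p(h))$, the next pair is
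$$[\,x-a(f,e_{TX})+(l,e_H)\,].$$

## III. The DSEHS Problem

A slot costs $b$, plus $\eta\ge0$ for each packet lost to overflow. The goal is to minimize the expected total cost with discount factor $\gamma\in[0,1)$. If $N_b=\infty$, then $\eta$ has no effect, and **we set $\eta=\gamma/(1-\gamma)$ by convention.**

The post-decision state (PDS) is the state after the transmission and before the arrivals. The optimal value function $V^*$ and the optimal PDS value function $\widetilde V^*$ satisfy
$$V(x,h)=b+\min_{a\in\mathcal A(x)}\mathbb E_f\,\widetilde V(x-a(f,e_{TX}),h),\tag{1}$$
$$\widetilde V(x,h)=\mathbb E_{l,e_H,h'}\,U(x+(l,e_H),h'),\tag{2}$$
where $h'$ is the next channel state and, for all integers $b,e\ge0$,
$$U(x,h)=\eta\max(b-N_b,0)+\gamma V([x],h).\tag{3}$$
An optimal policy is a map $\pi(x,h)$ that attains the minimum in (1) at every state [7].

Value iteration starts from $\widetilde V=0$ and alternates (1) and (2). The backlog changes by a bounded amount per slot, so the tail of the discounted cost vanishes uniformly over policies. The iterates therefore converge pointwise to $V^*$ and $\widetilde V^*$, even if $N_b=\infty$. The same bound on backlog changes shows that
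$$V^*(b,e,h)-\frac{b}{1-\gamma}\quad\text{is bounded.}\tag{4}$$

## IV. Structural Properties

We omit $h$ when it is fixed. The three properties at issue are the following, required for every $h$ and whenever the arguments lie in $\mathcal X$:

- **(P1)** $F(b-1,e)-2F(b,e)+F(b+1,e)\ge0$;
- **(P2)** $F(b,e-1)-2F(b,e)+F(b,e+1)\ge0$;
- **(P3)** $F(b+1,e)+F(b,e+1)-F(b,e)-F(b+1,e+1)\ge0$.

Propositions 1–3 of [1] assert that $\widetilde V^*$ satisfies (P1) when $N_b=\infty$, and always satisfies (P2) and (P3).

### A. The General Model

The monotonicity claims are correct.

**Lemma 1.** *The functions $V^*$ and $\widetilde V^*$, and all value iterates, are non-decreasing in $b$ and non-increasing in $e$. If $\eta\ge\gamma/(1-\gamma)$, then $V^*$ and its iterates also satisfy*
$$V(b+1,e)-V(b,e)\le1+\eta.\tag{5}$$

*Proof.* See Appendix A. ∎

The other claims are not.

**Theorem 1.** *There is an instance with $N_b=\infty$, $N_e=3$, $e_{TX}=1$, Bernoulli arrivals, and nine channel states in which $V^*$ and $\widetilde V^*$ violate each of (P1), (P2), and (P3). The instance can be chosen with distinct success probabilities, positive channel transition probabilities, and a positive harvesting rate.*

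*Proof.* See Section V-A. ∎

The gap in [1] is in the proof of its Lemma 6. That proof writes (1) as a weighted sum of translates of $\widetilde V$, with weights determined by the optimal action. It then treats the weights as constants, although the optimal action varies among the states being compared.

### B. Monotone Optimal Policies

For the positive result, we assume
$$e_{TX}=1\qquad\text{and}\qquad \eta\ge\frac{\gamma}{1-\gamma}.\tag{A}$$
The second condition is equivalent to $\gamma(1+\eta)\le\eta$. It says that dropping a packet costs at least as much as holding it forever, and it is no restriction when $N_b=\infty$.

**Definition 1.** A policy $\pi$ is *weakly monotone along $w$* if $\pi(x,h)\le\pi(x+nw,h)$ for every $h$ and every integer $n\ge2$ with $x,x+nw\in\mathcal X$.

**Theorem 2.** *Assume (A), and assume one of the following:*

*(a) some optimal policy is weakly monotone along both $(0,1)$ and $(1,0)$;*

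*(b) $N_b=\infty$, and some optimal policy is weakly monotone along both $(0,1)$ and $(1,1)$.*

*Then $V^*$ and $\widetilde V^*$ satisfy (P1), (P2), and (P3).*

To express the three properties as one, consider the integer cones
$$K=\{u:u_b\le0\le u_e\},\qquad K'=\{u:0\le u_e\le u_b\}.$$
Case (a) uses only $K$. Case (b) uses both.

**Definition 2.** A *parallelogram* $(y;u,v)$ has corners $y$, $y+u$, $y+v$, and $z=y+u+v$. It is *admissible* if its corners lie in $\mathcal X$ and its sides $u,v$ lie in the same cone in use. The *defect* of $F$ on it is
$$F(y+u)+F(y+v)-F(y)-F(z).$$
Let $D(F)$ be the supremum of the defect over all admissible parallelograms and all channel states.

Affine functions have zero defect. Taking $u=0$ shows that $D(F)\ge0$. Each Bellman equation now gives one inequality.

**Lemma 2.** *Under the hypotheses of Theorem 2, $D(V^*)\le D(\widetilde V^*)$.*

**Lemma 3.** *Under the hypotheses of Theorem 2, $D(\widetilde V^*)\le\gamma D(V^*)$.*

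These are proved in Appendices B and C.

*Proof of Theorem 2.* By (4), $D(V^*)$ is finite. The two lemmas give
$$0\le D(V^*)\le D(\widetilde V^*)\le\gamma D(V^*),$$
so both suprema are zero. The sides $u=v=(-1,0)$ give (P1). The sides $u=v=(0,1)$ give (P2). The sides $u=(-1,0)$ and $v=(0,1)$ give (P3). ∎

Case (a) yields (P1) for finite buffers too, which [1] reported only as an observation.

### C. Conditions on the Model Parameters

The policy hypothesis can sometimes be checked without solving the problem. Put
$$\rho=\max_h p(h),\qquad \sigma=\frac{\eta}{1+\eta}\,\rho.$$
For an infinite buffer, $\sigma=\gamma\rho$.

**Lemma 4.** *Under (A), transmitting is optimal whenever it is feasible and $p(h)\ge\sigma$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Under (A), $V^*$ and $\widetilde V^*$ satisfy (P1)–(P3) in each of the following cases:*

1. *Every channel state has $p(h)=0$ or $p(h)\ge\sigma$. This includes static channels and on/off channels, for which $p(h)\in\{0,\rho\}$.*
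2. *$N_b=\infty$ and $N_e\le2$, with an arbitrary channel.*

*Proof.* In case 1, idling is optimal when $p(h)=0$, by Lemma 1. By Lemma 4, it is therefore optimal to transmit exactly when transmission is feasible and $p(h)>0$. This policy satisfies (a).

In case 2, let $w$ be $(0,1)$ or $(1,1)$. If $x,x+nw\in\mathcal X$ with $n\ge2$, the battery is empty at $x$. Hence $\pi(x,h)=0$, and (b) holds. ∎

By Theorem 1, the bound $N_e\le2$ is best possible.

## V. Counterexamples

### A. Proof of Theorem 1

**The instance.** Take $N_b=\infty$, $N_e=3$, $e_{TX}=1$, and $\gamma=1-10^{-10}$. Data arrivals are Bernoulli with mean $\lambda=10^{-5}$. Until the last step of the proof, no energy is harvested. The channel is in a state $h_0$ in slot 0 and then behaves as follows.

- In slots 1–3, $p=0.99$.
- With probability $0.96$, it then has $p=1$ forever. This is the *good branch*.
- With probability $0.04$, it instead has $p=1/2$ in slots 4–6 and $p=0$ afterward. This is the *bad branch*.

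This is a Markov chain with $1+3+1+3+1=9$ states. The branch is revealed in slot 4, and the value of $p(h_0)$ is immaterial.

Start from the PDS $(b,e,h_0)$ in slot 0, and let $d_n\in\{0,1\}$ be the number of packets delivered in slot $n$. Summing the discounted holding costs gives
$$\widetilde V^*(b,e,h_0)=\frac{\gamma}{1-\gamma}\Big(b+\frac{\lambda}{1-\gamma}-G(b,e)\Big),\tag{6}$$
where $G(b,e)$ is the maximum over policies of $\mathbb E\sum_{n\ge1}\gamma^n d_n$.

**An idealized problem.** Suppress the data arrivals of slots 0–5 and remove the discount. Let $G_0(b,e)$ be the maximum expected number of deliveries, and set
$$L(b,e)=100\,(e-G_0(b,e)).$$
Thus $L$ is 100 times the least expected number of energy packets that yield no delivery.

Suppose the pair is $(b,e)$ when slot 4 begins. In the good branch, transmitting whenever possible turns all remaining energy into deliveries, because data keep arriving. In the bad branch, the same rule is optimal and delivers $\min(b,\mathrm{Bin}(e,\frac12))$ packets. The scaled loss from slot 4 onward is therefore
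$$R(b,e)=4\big(e-\mathbb E\min(b,\mathrm{Bin}(e,\tfrac12))\big).$$

In slots 1–3, idling neither changes $(b,e)$ nor reveals information, and there is time for all $e\le3$ attempts. The only decision is when to stop attempting. Hence $L(0,e)=4e$, $L(b,0)=0$, and for $b,e\ge1$,
$$L(b,e)=\min\{R(b,e),\ 1+0.01\,L(b,e-1)+0.99\,L(b-1,e-1)\}.$$
For $b\ge e$ we have $R(b,e)=2e$, so $L(b,e)=e$ by induction. The three remaining values are:

| $(b,e)$ | Stop | Attempt | $L(b,e)$ |
|---|---|---|---|
| $(1,2)$ | $4(2-\frac34)=5$ | $1+0.01(1)+0.99(4)=4.97$ | $4.97$ |
| $(1,3)$ | $4(3-\frac78)=8.5$ | $1+0.01(4.97)+0.99(8)=8.9697$ | $8.5$ |
| $(2,3)$ | $4(3-\frac{11}8)=6.5$ | $1+0.01(2)+0.99(4.97)=5.9403$ | $5.9403$ |

With one packet queued, the sensor transmits at battery levels 1 and 2 but waits at level 3. The function $L$ violates (P1), (P2), and (P3), respectively:
$$\begin{aligned}
L(1,3)-2L(2,3)+L(3,3)&=-0.3806,\\
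L(1,1)-2L(1,2)+L(1,3)&=-0.44,\\
L(2,2)+L(1,3)-L(1,2)-L(2,3)&=-0.4103.
\end{aligned}\tag{7}$$

**The approximation error.** At most three packets are ever delivered, and an arrival occurs in slots 0–5 with probability at most $6\lambda$. A policy for the system with or without these arrivals can be followed in the other system unless such an arrival occurs. Suppressing them thus changes the optimal discounted reward by at most $18\lambda$.

The optimal idealized policy makes all its deliveries by the slot $T$ that follows the third data arrival, and $\mathbb ET=6+3/\lambda$. Since $1-\gamma^n\le n(1-\gamma)$, restoring the discount lowers this policy's reward by at most $3(1-\gamma)\mathbb ET$. Discounting raises no policy's reward. Therefore
$$|G-G_0|\le18\lambda+3(1-\gamma)(6+3/\lambda)<3\cdot10^{-4}.$$

By (6), the function $100\frac{1-\gamma}{\gamma}\widetilde V^*(\cdot,\cdot,h_0)$ equals $L$ plus an affine function plus an error of absolute value below $0.03$. The affine part cancels in (7), and the error changes each line by less than $0.12$. All three lines remain negative, so $\widetilde V^*$ violates (P1)–(P3).

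Here $\widetilde V^*(\cdot,\cdot,h_0)$ is a nonnegative combination of translates of $V^*$, with constant weights. Thus $V^*$ must also violate each property.

**Perturbation.** For fixed $\gamma$, the function $G$ is continuous in the success probabilities, the channel transition probabilities, and the Bernoulli harvesting rate, from any initial channel state. Indeed, its finite-horizon versions are maxima of finitely many polynomials in these parameters, and they converge uniformly. By (6) and (1), $\widetilde V^*$ and $V^*$ are continuous too.

The strict violations therefore survive a small perturbation that makes the success probabilities distinct and makes the transition probabilities and harvesting rate positive. Labeling the states in increasing order of $p$ gives an instance that meets every assumption of [1]. ∎

### B. Both Parts of (A) Are Needed

The next two examples allow any $\gamma\in(0,1)$. Each has a single channel state with $p=1$ and no harvesting. In each, transmitting whenever possible is optimal, so hypothesis (a) holds.

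**Transmission energy.** Let $e_{TX}=N_e=2$, with no data arrivals. Then
$$\widetilde V^*(1,0)=\widetilde V^*(1,1)=\frac{\gamma}{1-\gamma}>\gamma=\widetilde V^*(1,2),$$
so (P2) fails.

**Overflow penalty.** Let $e_{TX}=N_e=1$ and $N_b=2$, with one data arrival in every slot. Equations (1)–(3) are solved by
$$\begin{aligned}
V^*(2,0)&=\frac{2+\eta}{1-\gamma}, & V^*(2,1)&=V^*(2,0)-\eta,\\
V^*(1,0)&=V^*(2,0)-(1+\eta), & V^*(1,1)&=V^*(1,0)-\gamma(1+\eta).
\end{aligned}$$
Since $\widetilde V^*(b,e)=\gamma V^*(b+1,e)$ for $b\le1$,
$$\widetilde V^*(1,0)+\widetilde V^*(0,1)-\widetilde V^*(0,0)-\widetilde V^*(1,1)=\gamma\big(\eta-\gamma(1+\eta)\big).$$
Thus (P3) fails whenever $\eta<\gamma/(1-\gamma)$, and the threshold in (A) is sharp.

## VI. Conclusion

The DSEHS value function is always monotone, but it need not be convex in either variable or submodular. Under (A) and a weakly monotone optimal policy, all three properties follow from one contraction inequality. The counterexample to all three uses a specially built channel and a discount factor close to one, and it does not contradict the numerical plots in [1]. The parameters behind those plots satisfy (A), although their channel is not covered by Corollary 1. We have not determined whether (A) alone suffices for i.i.d. or birth–death fading.

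## Appendix

### A. Proof of Lemma 1

We use the usual induction on value iteration, as in [1], [4]. Suppose $\widetilde V$ has both monotonicity properties, as $\widetilde V=0$ does.

Raising $e$ removes no feasible action and raises no action's cost, so $V$ is non-increasing in $e$. The optimal action at $(b+1,e)$ is feasible and no more costly at $(b,e)$, unless $b=0$ and that action is to transmit. In that case,
$$V(1,e)=1+\mathbb E\,\widetilde V(1-f,e-e_{TX})\ge\widetilde V(0,e)=V(0,e).$$
So $V$ is non-decreasing in $b$. Equations (3) and (2) pass both properties to $U$ and then to the next $\widetilde V$.

Now let $\gamma(1+\eta)\le\eta$, and suppose the increments of $\widetilde V$ in $b$ are at most $\eta$. Using the optimal action of $(b,e)$ at $(b+1,e)$ gives (5). Each increment of $U$ in $b$ then either equals $\eta$ or is at most $\gamma(1+\eta)\le\eta$. So the increments of the next $\widetilde V$ are at most $\eta$. All these inequalities pass to the limit. ∎

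### B. Proof of Lemma 2

Fix $h$ and an admissible parallelogram $(y;u,v)$. We may assume $u,v\ne0$, since otherwise the defect is zero. A transmission subtracts $\xi=(f,1)$, and we use the same $f$ at all four corners.

Let $y$ and $z$ take the actions of the weakly monotone optimal policy. It suffices to give $y+u$ and $y+v$ feasible actions such that the four PDSs form an admissible parallelogram for both values of $f$. The holding costs then cancel, and (1) bounds the defect of $V^*$ by an expected defect of $\widetilde V^*$.

**Case 1: $y$ and $z$ take the same action.** Use it at all four corners. It is feasible because each coordinate of $y+u$ and $y+v$ lies between the corresponding coordinates of $y$ and $z$. The parallelogram is only translated.

**Case 2: only $y$ transmits.** By weak monotonicity, the sides are not both multiples of $(0,1)$ if the cone is $K$, nor both multiples of $(1,1)$ if it is $K'$. So one side, say $u$, has $u_b\le-1$ in the first case or $u_b\ge u_e+1$ in the second. Either way, $u+\xi$ stays in the cone.

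Transmit at $y+v$ and idle at $y+u$. The PDSs form the parallelogram $(y-\xi;\,u+\xi,v)$. The transmission is feasible: the battery level at $y+v$ is at least $y_e\ge1$, and its backlog is $z_b-u_b\ge1$ for $K$ and at least $y_b\ge1$ for $K'$.

**Case 3: only $z$ transmits.** Suppose first that one side, say $u$, has $u_e\ge1$. Then $u-\xi$ stays in the cone.

Transmit at $y+u$ and idle at $y+v$. The PDSs form the parallelogram $(y;\,u-\xi,v)$. The transmission is feasible: the battery level at $y+u$ is at least $u_e\ge1$, and its backlog is at least $z_b\ge1$ for $K$ and at least $u_b\ge1$ for $K'$.

Otherwise $u_e=v_e=0$. Under (a) this is impossible, because $y=z+n(1,0)$ with $n\ge2$. Under (b), the parallelogram $(z;-u,-v)$ is admissible in the other cone and has the same defect. It falls under Case 2. ∎

### C. Proof of Lemma 3

Put $Z(x,h)=\gamma V^*(x,h)-\eta b$. By Lemma 1 and (A), $Z$ is non-increasing in both coordinates. Equation (3) becomes
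$$U(x,h)=\eta b+Z([x],h).$$

Fix an outcome $(l,e_H,h')$ in (2). Translate an admissible parallelogram by $(l,e_H)$, and call the result $(y;u,v)$. Define
$$u'=[y+u]-[y],\qquad v'=[z]-[y+u].$$
These sides arise from $u$ and $v$ by moving coordinates toward zero without changing their signs. This preserves $K$. It also preserves $K'$, which is used only when $N_b=\infty$, because then only the battery coordinates change. All corners of $([y];u',v')$ lie coordinatewise between $[y]$ and $[z]$, so this parallelogram is admissible.

The sides $u$ and $v$ do not have opposite signs in either coordinate, and truncation is concave. Hence, coordinatewise,
$$[y]+[z]\le[y+u]+[y+v],$$
which says that $[y]+v'\le[y+v]$. Since $Z$ is non-increasing, the defect of $U$ on $(y;u,v)$ is at most
$$Z([y]+u')+Z([y]+v')-Z([y])-Z([z])\le\gamma D(V^*).$$
Taking the expectation in (2) finishes the proof. ∎

### D. Proof of Lemma 4

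For $b,e\ge1$ and $r\in[0,1]$, write
$$T_rF(b,e)=rF(b-1,e-1)+(1-r)F(b,e-1).$$
If $F$ is non-decreasing in $b$, then $T_rF$ is non-increasing in $r$. In (1), idling costs $b+\widetilde V$ and transmitting costs $b+T_{p(h)}\widetilde V$. It is therefore enough to prove $\widetilde V^*\ge T_\sigma\widetilde V^*$. We show that value iteration preserves this inequality, which holds for $\widetilde V=0$.

Suppose $\widetilde V\ge T_\sigma\widetilde V$. Since $\sigma\le\rho$ and $p(h)\le\rho$, both actions cost at least $b+T_\rho\widetilde V$. Idling is always feasible, so $T_\rho V\le b-\rho+T_\rho\widetilde V$. Hence $V\ge\rho+T_\rho V$. By (5),
$$T_\sigma V-T_\rho V\le(\rho-\sigma)(1+\eta)=\rho,$$
and so $V\ge T_\sigma V$.

Next we check that $U\ge T_\sigma U$ for all $b,e\ge1$.

- If $(b,e)\in\mathcal X$, it holds because $U=\gamma V$ on $\mathcal X$.
- If $e>N_e$, then $U(b,e)=U(b,e-1)\ge T_\sigma U(b,e)$.
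- If $b>N_b$ and $e\le N_e$, then $V\ge T_\sigma V$, (5), and (A) give the equivalent inequality
$$\begin{aligned}
U(b,e-1)-U(b,e)&=\gamma\big(V(N_b,e-1)-V(N_b,e)\big)\\
&\le\gamma\sigma(1+\eta)\le\sigma\eta\\
&=\sigma\big(U(b,e-1)-U(b-1,e-1)\big).
\end{aligned}$$

By (2), the next $\widetilde V$ satisfies the inequality, and so does the limit. ∎
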